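\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath, amsfonts, amsthm}

\newcommand{\e}{{\bf E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{A short convergence proof for stochastic gradient descent over the stationary distribution of linear stochastic differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Sirignano introduced an online forward propagation algorithm for optimizing over the stationary distribution of a stochastic differential equation (SDE). For the multi-dimensional Ornstein--Uhlenbeck process, they proved that the gradient of the objective function tends to zero almost surely. We give a short, self-contained proof of their theorem which uses no Poisson equations, density estimates, martingale convergence or stopping times. A contraction inequality for linear ordinary differential equations leads to one bound on the correlation between the parameter and the fluctuations of the state. Two applications of this bound prove the theorem. The hypotheses are weaker than the original ones. In particular, the learning rate only has to be square integrable and not integrable.
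\end{abstract}

\section{Introduction}

Let $X^\theta_t\in\R^d$ be the Ornstein--Uhlenbeck process
\begin{equation}\label{process}
dX_t^\theta=\big(g(\theta)-h(\theta)X_t^\theta\big)\,dt+\sigma\,dW_t
\end{equation}
with parameter $\theta\in\R^\ell$. Here $g(\theta)\in\R^d$, the matrix $h(\theta)\in\R^{d\times d}$ is positive definite, $\sigma$ is a scalar, and $W$ is a standard Brownian motion. The process has a unique stationary distribution $\pi_\theta$. Given a function $f:\R^d\to\R$ and a target $\beta\in\R$, one wishes to minimize
\begin{equation}\label{objective}
J(\theta)=\big(m(\theta)-\beta\big)^2,\qquad m(\theta)=\int f\,d\pi_\theta .
\end{equation}

\subsection{The Online Optimization Algorithm}

The algorithm of Wang and Sirignano \cite{WS} for this problem is
\begin{equation}\label{update}
\begin{aligned}
\frac{d\theta_t}{dt}&=-2\alpha_t\big(f(\bar X_t)-\beta\big)\,\tilde X_t^\top\nabla f(X_t),\\
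dX_t&=\big(g(\theta_t)-h(\theta_t)X_t\big)\,dt+\sigma\,dW_t,\\
\frac{d\tilde X_t}{dt}&=\nabla g(\theta_t)-\nabla h(\theta_t)X_t-h(\theta_t)\tilde X_t,\\
d\bar X_t&=\big(g(\theta_t)-h(\theta_t)\bar X_t\big)\,dt+\sigma\,d\bar W_t,
\end{aligned}
\end{equation}
with learning rate $\alpha_t\ge0$ and a Brownian motion $\bar W$ independent of $W$. We write gradients of scalar functions as columns. The $d\times\ell$ matrices $\nabla g(\theta)$ and $\nabla h(\theta)x$ have $j$-th columns $\partial_{\theta_j}g(\theta)$ and $(\partial_{\theta_j}h(\theta))x$. The process $\tilde X_t\in\R^{d\times\ell}$ tracks the sensitivity of $X_t$ to the parameter. The main theorem of \cite{WS} states that $\nabla J(\theta_t)\to0$ almost surely.

\subsection{Existing methods to prove convergence}

The update direction in \eqref{update} is biased and correlated in time, and its law changes with the parameter. The proof in \cite{WS} handles this in four stages.
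\begin{itemize}
\item Derivatives of the transition density in the state and the parameter are estimated.
\item These estimates give classical solutions of two degenerate Poisson equations, with bounds on their derivatives.
\item The integrated fluctuations are rewritten with It\^o's formula. They are then controlled using bounds on running maxima, the Borel--Cantelli lemma and martingale convergence.
\item A cycle of random times separates the periods of large and small gradient, and infinitely many cycles are shown to be impossible.
\end{itemize}

\subsection{Contributions of this Paper}

We prove the theorem without any of these four stages. They are replaced by a single inequality between expectations at a fixed time, Lemma \ref{correlation}. It bounds the correlation between a Lipschitz function of $\theta_t$ and the deviation of a function of the state from its stationary mean. One application gives $\e\int_0^\infty\alpha_t|\nabla J(\theta_t)|^2dt<\infty$. A second shows that $|\nabla J(\theta_t)|^3$ has finite total variation. The gradient norm therefore has a limit, and that limit must be zero.

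The inequality is proved by comparing solutions driven by the same noise. Since the noise is additive, the difference of two such solutions satisfies a linear ordinary differential equation (ODE). We take for granted only textbook facts about ODEs, Wiener integrals and conditional expectations. The proof also removes four hypotheses of \cite{WS} and gives a rate in mean square; see Remark \ref{comparison}.

\subsection{Literature Review}

The Poisson equation is a classical tool in stochastic approximation \cite{BMP}, and the cycle argument appears in \cite{BT}. The two were combined in continuous time in \cite{SS}, whose strategy \cite{WS} follows. The later paper \cite{WS2} treats nonlinear dissipative SDEs. It uses coupling and semigroup estimates in place of explicit densities, but keeps the Poisson equations and the cycles. It assumes that $\nabla f$ is bounded and that the drift is jointly Lipschitz in $(x,\theta)$, so it does not contain the theorem of \cite{WS}. We know of no earlier proof of that theorem by another strategy.

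Several of our ingredients are known. Freezing the slow variable over a time window goes back to Khasminskii's work on averaging \cite{Kh}, and is used for parameter-dependent Markov chains in \cite{ZXL}. Conditioning on a delayed iterate is a standard alternative to the Poisson equation in discrete time; see, for example, \cite{Even,SCA,SSY}. The closest work in this direction is \cite{CDT}, which allows contractive, parameter-dependent chains augmented by a derivative process. Proving that a function converges by integrating the derivative of its cube is the device in Tao's version of Barb\u{a}lat's lemma \cite{Tao}. A related use of the squared gradient norm as a second Lyapunov function appears in \cite[Section 4.3]{BCN}.

The usual delay argument loses a logarithm. The nonconvex theorem of \cite{SSY} assumes $\sum_k\alpha_k^2\log^2k<\infty$, and the nonconvex bound of \cite{CDT} contains $\log T\sum_{k<T}\alpha_k^2$. Both are statements in expectation. The loss matters here, because \cite{WS} allows $\alpha_t=(t+2)^{-1/2}/\log(t+2)$, for which $\int_1^\infty\alpha_t^2\log t\,dt=\infty$. Lemma \ref{correlation} avoids it by conditioning at every time in the window and by choosing the window to balance the two sources of error. This lemma, and its use for both halves of the almost sure statement, are what we add.

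\subsection{Organization of Paper}

Section \ref{main result} states the theorem and Section \ref{proof section} proves it. The facts needed about the dynamics with a fixed parameter are proved in Appendix \ref{appendix}.

\section{Main Result}\label{main result}

The initial values in \eqref{update} are arbitrary and deterministic. Almost sure convergence for random initial values independent of $(W,\bar W)$ then follows by conditioning on them. We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, also for matrices, and $\norm{\cdot}_p$ for the $L^p$ norm of a random variable, $1\le p<\infty$.

\begin{assumption}\label{condition}\leavevmode
\begin{itemize}
\item[(1)] $g$ and $h$ are $C^1$, and $g,h,\nabla g,\nabla h$ are bounded and Lipschitz.
\item[(2)] For some $c>0$, we have $x^\top h(\theta)x\ge c|x|^2$ for all $x$ and $\theta$.
\item[(3)] $f$ is $C^2$, and $f,\nabla f,\nabla^2f$ grow at most polynomially.
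\item[(4)] $\alpha:[0,\infty)\to[0,\infty)$ is measurable, $\int_0^\infty\alpha_t\,dt=\infty$ and $\int_0^\infty\alpha_t^2\,dt<\infty$.
\end{itemize}
\end{assumption}

\begin{theorem}\label{main}
If Assumption \ref{condition} holds, then the solution of \eqref{update} satisfies
\begin{equation}\label{energy}
\e\int_0^\infty\alpha_t\,|\nabla J(\theta_t)|^2\,dt<\infty
\end{equation}
and
\begin{equation}\label{limit}
\lim_{t\to\infty}|\nabla J(\theta_t)|=0\quad\text{almost surely.}
\end{equation}
\end{theorem}

\begin{remark}\label{comparison}
Theorem 2.2 of \cite{WS} is \eqref{limit} under stronger hypotheses. There $g$, $h$ and their first two derivatives are bounded, which implies (1). In addition to (2)--(4), it is assumed there that $h$ is symmetric, that $\nabla^3f$ grows at most polynomially, that $\int_0^\infty|\alpha_t'|\,dt<\infty$, and that $\alpha_t^2t^{1/2+2p}\to0$ for some $p>0$. None of these four conditions is needed. Moreover, \eqref{energy} gives the rate $\inf_{t\le T}\e|\nabla J(\theta_t)|^2\le C/\int_0^T\alpha_t\,dt$.
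\end{remark}

\section{Proof of Theorem \ref{main}}\label{proof section}

Assumption \ref{condition} is in force from now on. Constants $C$ and $C_p$ may depend on the data of \eqref{update}, including its initial values, and on the test functions $F$ and $\psi$ below. They never depend on the times $r,s,t,T$ or on the variables $z,\theta,\eta$.

We first collect the three state processes into one. Choose $\varepsilon>0$ so small that $\varepsilon|\nabla h(\theta)x|\le c|x|$ for all $x$ and $\theta$, and set
\[
Z_t=(X_t,\ \varepsilon\tilde X_t,\ \bar X_t),\qquad V_t=(\sigma W_t,\ 0,\ \sigma\bar W_t).
\]
For $z=(x,y,\bar x)\in\R^d\times\R^{d\times\ell}\times\R^d$, define
\begin{align*}
b(\theta)&=\big(g(\theta),\ \varepsilon\nabla g(\theta),\ g(\theta)\big), &
B(\theta)z&=\big(h(\theta)x,\ h(\theta)y+\varepsilon\nabla h(\theta)x,\ h(\theta)\bar x\big),\\
G(z)&=\varepsilon^{-1}y^\top\nabla f(x), &
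H(z)&=2\big(f(\bar x)-\beta\big)G(z).
\end{align*}
Then \eqref{update} reads
\begin{equation}\label{system}
dZ_t=\big(b(\theta_t)-B(\theta_t)Z_t\big)\,dt+dV_t,\qquad \dot\theta_t=-\alpha_tH(Z_t).
\end{equation}
The coefficients $b$ and $B$ are bounded and Lipschitz. With $\lambda=c/2$,
\[
\langle z,B(\theta)z\rangle\ge c|z|^2-c|x||y|\ge\lambda|z|^2 .
\]
Consequently, if $\dot D_r=-B(\vartheta_r)D_r+u_r$ on $[s,t]$ for some continuous paths $\vartheta$ and $u$, then $\frac{d}{dr}|D_r|\le-\lambda|D_r|+|u_r|$ for almost every $r$. Integrating gives
\begin{equation}\label{pathwise}
|D_t|\le e^{-\lambda(t-s)}|D_s|+\int_s^te^{-\lambda(t-r)}|u_r|\,dr .
\end{equation}
When the paths are random, Minkowski's inequality turns this into
\begin{equation}\label{contraction}
\norm{D_t}_p\le e^{-\lambda(t-s)}\norm{D_s}_p+\lambda^{-1}\sup_{s\le r\le t}\norm{u_r}_p .
\end{equation}

Let $\mathcal P$ be the class of scalar or vector valued functions $F$ such that, for some $C$ and $q\ge1$,
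\[
|F(z)-F(z')|\le C(1+|z|+|z'|)^q\,|z-z'|\quad\text{for all }z,z'.
\]
Its members grow at most polynomially. By Assumption \ref{condition}(3), it contains $z\mapsto f(x)$, $G$, $H$ and $|H|$. For $F\in\mathcal P$ and random vectors $Y,Y'$, H\"older's inequality gives
\begin{equation}\label{holder}
\norm{F(Y)-F(Y')}_2\le C\big(1+\norm{Y}_{4q}+\norm{Y'}_{4q}\big)^q\norm{Y-Y'}_4 .
\end{equation}

For a fixed parameter $\theta$, let $Z^{\theta,z}$ solve
\begin{equation}\label{frozen}
dZ^{\theta,z}_t=\big(b(\theta)-B(\theta)Z^{\theta,z}_t\big)\,dt+dV_t,\qquad Z_0^{\theta,z}=z .
\end{equation}
The next proposition says that this process forgets its starting point, and that $H$ is an unbiased estimate of $\nabla J$ in equilibrium. It is deduced from \eqref{contraction} in Appendix \ref{appendix}.

\begin{proposition}\label{ergodic}\leavevmode
\begin{itemize}
\item[(i)] $\|Z_t^{\theta,z}\|_p\le C_p(1+|z|)$ for every $p$.
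\item[(ii)] For each $F\in\mathcal P$ there is a bounded Lipschitz function $\widehat F$ on $\R^\ell$ such that
\[
\big|\e F(Z_t^{\theta,z})-\widehat F(\theta)\big|\le Ce^{-\lambda t}(1+|z|)^{q+1}.
\]
\item[(iii)] $J$ is $C^1$ and $\nabla J=\widehat H$. In particular, $\nabla J$ is bounded and Lipschitz.
\end{itemize}
\end{proposition}

For $F\in\mathcal P$ and $0\le s\le t$, define
\[
\xi^F_t=F(Z_t)-\widehat F(\theta_t),\qquad A(s,t)=\int_s^t\alpha_r\,dr .
\]
By part (iii), the parameter update splits into a descent term and a fluctuation term:
\begin{equation}\label{decomposition}
\dot\theta_t=-\alpha_t\nabla J(\theta_t)-\alpha_t\,\xi_t^H .
\end{equation}
Let $(\F_t)$ be the filtration generated by $(W,\bar W)$. To estimate the fluctuations we need moment bounds.

\begin{lemma}\label{moment}
The system \eqref{system} has a unique adapted solution, defined for all $t\ge0$. For every $p$ and all $0\le s\le t$,
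\[
\norm{Z_t}_p+\norm{H(Z_t)}_p\le C_p,\qquad \norm{\theta_t-\theta_s}_p\le C_p\,A(s,t).
\]
\end{lemma}

\begin{proof}
The process $U_t=\int_0^te^{-(t-r)}dV_r$ is centered Gaussian with bounded covariance, so $\norm{U_t}_p\le C_p$. In terms of $D=Z-U$, the system \eqref{system} becomes
\[
\dot D_t=-B(\theta_t)D_t+\big[b(\theta_t)+U_t-B(\theta_t)U_t\big],\qquad \dot\theta_t=-\alpha_tH(D_t+U_t).
\]
For each path of $U$, this is an ODE which is locally Lipschitz in $(D,\theta)$, with bounds that are locally integrable in time. Picard iteration gives a unique maximal solution, which is adapted. The bracket has norm at most $C(1+|U_t|)$. By \eqref{pathwise}, $D$ stays bounded on bounded time intervals, and hence so does $\theta$. The solution is therefore global, and \eqref{contraction} gives $\norm{D_t}_p\le C_p$. This bounds all moments of $Z_t$, and of $H(Z_t)$ by polynomial growth. Finally, $\norm{\theta_t-\theta_s}_p\le\int_s^t\alpha_r\norm{H(Z_r)}_p\,dr$.
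\end{proof}

Seen from an earlier time $s$, the fluctuation at time $t$ is biased for two reasons: the state remembers $Z_s$, and the parameter has moved. The next lemma bounds both effects.

\begin{lemma}\label{freezing}
For $F\in\mathcal P$ and $0\le s\le t$,
\[
\norm{\e[\xi_t^F\mid\F_s]}_2\le C\big(e^{-\lambda(t-s)}+A(s,t)\big).
\]
\end{lemma}

\begin{proof}
Freeze the parameter at time $s$, by letting $Y$ solve
\[
dY_r=\big(b(\theta_s)-B(\theta_s)Y_r\big)\,dr+dV_r\quad(r\ge s),\qquad Y_s=Z_s .
\]
The increments of $V$ after time $s$ are independent of $\F_s$. Given $\F_s$, the variable $Y_t$ therefore has the law of $Z^{\theta,z}_{t-s}$ with $(\theta,z)=(\theta_s,Z_s)$. Proposition \ref{ergodic}(i)--(ii) and Lemma \ref{moment} yield
\begin{equation}\label{mixing}
\norm{Y_t}_p\le C_p,\qquad \big\|\e[F(Y_t)\mid\F_s]-\widehat F(\theta_s)\big\|_2\le Ce^{-\lambda(t-s)} .
\end{equation}
The difference $D=Z-Y$ satisfies $D_s=0$ and $\dot D_r=-B(\theta_s)D_r+u_r$, where
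\[
u_r=b(\theta_r)-b(\theta_s)-\big(B(\theta_r)-B(\theta_s)\big)Z_r .
\]
For $r\in[s,t]$ we have $\norm{u_r}_4\le C\norm{\theta_r-\theta_s}_8(1+\norm{Z_r}_8)\le CA(s,t)$. Hence \eqref{contraction} gives $\norm{Z_t-Y_t}_4\le CA(s,t)$. By \eqref{holder} and the Lipschitz continuity of $\widehat F$,
\[
\norm{F(Z_t)-F(Y_t)}_2+\big\|\widehat F(\theta_t)-\widehat F(\theta_s)\big\|_2\le CA(s,t).
\]
Since conditional expectation does not increase the $L^2$ norm, this and \eqref{mixing} prove the lemma.
\end{proof}

We now come to the main estimate. Set
\[
\rho_t=e^{-\lambda t}+\int_0^te^{-\lambda(t-r)}\alpha_r\,dr .
\]
The convolution of an $L^1$ function with an $L^2$ function is in $L^2$, so $\rho\in L^2(0,\infty)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{summable}
\int_0^\infty\alpha_t\rho_t\,dt<\infty .
\end{equation}

\begin{lemma}\label{correlation}
Let $F\in\mathcal P$ take values in $\R^k$, and let $\psi:\R^\ell\to\R^k$ be bounded and Lipschitz. Then, for all $t\ge0$,
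\[
\big|\e\langle\psi(\theta_t),\xi_t^F\rangle\big|\le\tfrac12\,\e|\psi(\theta_t)|^2+C\rho_t .
\]
\end{lemma}

\begin{proof}
Fix $t$. We choose a deterministic time $s$ that balances the two errors in Lemma \ref{freezing}. The function $r\mapsto e^{-\lambda(t-r)}-A(r,t)$ is continuous and increasing on $[0,t]$, and equals $1$ at $r=t$. Let $s$ be the first point of $[0,t]$ at which it is nonnegative, and put $\delta=e^{-\lambda(t-s)}$. Then $A(r,t)\le e^{-\lambda(t-r)}$ on $[s,t]$, so Lemma \ref{freezing} gives
\begin{equation}\label{window}
\norm{\e[\xi^F_t\mid\F_r]}_2\le Ce^{-\lambda(t-r)},\qquad s\le r\le t .
\end{equation}
Moreover, $\delta^2\le\rho_t$. This is clear if $s=0$. If $s>0$, then $\delta=A(s,t)$ by continuity, and
\[
\delta^2=e^{-\lambda(t-s)}\int_s^t\alpha_r\,dr\le\int_s^te^{-\lambda(t-r)}\alpha_r\,dr\le\rho_t .
\]

The process $\psi_r=\psi(\theta_r)$ has locally absolutely continuous paths, and $|\dot\psi_r|\le C\alpha_r|H(Z_r)|$ almost everywhere. We take $\dot\psi_r$ to be $\lim_{n}n(\psi_r-\psi_{r-1/n})$ where this limit exists and $0$ elsewhere, so that it is jointly measurable and adapted. By Lemma \ref{moment} and $A(s,t)\le\delta$,
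\[
\|\dot\psi_r\|_2\le C\alpha_r\quad\text{for almost every }r,\qquad \norm{\psi_s}_2\le\norm{\psi_t}_2+C\delta .
\]
Now write $\psi_t=\psi_s+\int_s^t\dot\psi_r\,dr$, condition each term at its own time, and apply \eqref{window}:
\begin{align*}
\big|\e\langle\psi_t,\xi^F_t\rangle\big|
&=\Big|\e\big\langle\psi_s,\e[\xi^F_t\mid\F_s]\big\rangle+\int_s^t\e\big\langle\dot\psi_r,\e[\xi^F_t\mid\F_r]\big\rangle\,dr\Big|\\
&\le C\delta\norm{\psi_t}_2+C\delta^2+C\int_s^te^{-\lambda(t-r)}\alpha_r\,dr .
\end{align*}
Since $C\delta\norm{\psi_t}_2\le\frac12\norm{\psi_t}_2^2+\frac12C^2\delta^2$ and $\delta^2\le\rho_t$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\phi_t=|\nabla J(\theta_t)|$, and recall that $\nabla J$ is bounded and Lipschitz.

First apply Lemma \ref{correlation} with $\psi=\nabla J$ and $F=H$. By \eqref{decomposition} and the chain rule,
\begin{align*}
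0\le\e J(\theta_T)&=J(\theta_0)-\int_0^T\alpha_t\Big(\e\phi_t^2+\e\langle\nabla J(\theta_t),\xi_t^H\rangle\Big)dt\\
&\le J(\theta_0)-\frac12\int_0^T\alpha_t\,\e\phi_t^2\,dt+C\int_0^T\alpha_t\rho_t\,dt .
\end{align*}
Letting $T\to\infty$ and using \eqref{summable} proves \eqref{energy}.

Next apply Lemma \ref{correlation} with $\psi=|\nabla J|^2$ and $F=|H|$. Since $\widehat F$ and $\phi$ are bounded,
\[
\e\big[\phi_t^2\,|H(Z_t)|\big]\le\e\big[\phi_t^2\,\widehat F(\theta_t)\big]+\tfrac12\e\phi_t^4+C\rho_t\le C\big(\e\phi_t^2+\rho_t\big).
\]
The paths of $\phi$ are locally absolutely continuous, with $|\dot\phi_t|\le C\alpha_t|H(Z_t)|$ almost everywhere. Therefore, by \eqref{energy} and \eqref{summable},
\[
\e\int_0^\infty\Big|\frac{d}{dt}\phi_t^3\Big|\,dt\le C\int_0^\infty\alpha_t\big(\e\phi_t^2+\rho_t\big)\,dt<\infty .
\]
Almost surely, then, $\phi^3$ has finite total variation on $[0,\infty)$, and so $\phi_t$ converges as $t\to\infty$. The limit is zero, because $\int_0^\infty\alpha_t\phi_t^2\,dt<\infty$ almost surely while $\int_0^\infty\alpha_t\,dt=\infty$.
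\end{proof}

\section{Conclusion}

For linear SDEs, convergence of the online forward propagation algorithm follows from a contraction inequality and one correlation bound. Lemma \ref{correlation} and the final argument use the dynamics of the state only through the conclusions of Proposition \ref{ergodic} and Lemmas \ref{moment} and \ref{freezing}. They therefore apply to any model for which those conclusions hold. Verifying them for nonlinear SDEs with multiplicative noise, where fewer moments may be available, is a natural next question.

\appendix

\section{Proof of Proposition \ref{ergodic}}\label{appendix}

\textit{Proof of (i) and (ii).}
Extend $W$ and $\bar W$ to independent two-sided Brownian motions. By \eqref{pathwise}, $|e^{-B(\theta)t}z|\le e^{-\lambda t}|z|$ for $t\ge0$. Thus
\[
S_t^\theta=\int_{-\infty}^te^{-B(\theta)(t-r)}\big(b(\theta)\,dr+dV_r\big)
\]
is a well-defined stationary Gaussian solution of the SDE in \eqref{frozen}. Its mean and covariance are bounded uniformly in $\theta$, so $\|S_t^\theta\|_p\le C_p$. In particular, $\widehat F(\theta):=\e F(S_t^\theta)$ is bounded and does not depend on $t$.

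For two parameters $\theta$ and $\eta$, the difference $D=Z^{\theta,z}-S^\eta$ satisfies
\[
\dot D_t=-B(\theta)D_t+b(\theta)-b(\eta)-\big(B(\theta)-B(\eta)\big)S_t^\eta .
\]
By \eqref{contraction},
\[
\|Z_t^{\theta,z}-S_t^\eta\|_p\le C_p\big(e^{-\lambda t}(1+|z|)+|\theta-\eta|\big).
\]
Taking $\eta=\theta$ proves (i). Inequality \eqref{holder} then gives
\[
\big|\e F(Z_t^{\theta,z})-\widehat F(\eta)\big|\le C(1+|z|)^{q+1}\big(e^{-\lambda t}+|\theta-\eta|\big).
\]
With $\eta=\theta$ this is the bound in (ii). With $z=0$ and $t\to\infty$ it shows that $\widehat F$ is Lipschitz.

\medskip
\noindent\textit{Proof of (iii).}
The first and third components of $S^\theta$ are stationary solutions of \eqref{process}, driven by $W$ and $\bar W$ respectively, so both have marginal law $\pi_\theta$. By the block structure of $B(\theta)$, the first two components depend only on $W$, and the third only on $\bar W$. Independence gives
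\[
\widehat H(\theta)=2\big(m(\theta)-\beta\big)\widehat G(\theta).
\]
In view of \eqref{objective}, it remains to show that $m$ is $C^1$ with $\nabla m=\widehat G$.

Write $Z_t^{\theta,0}=(X_t^\theta,\varepsilon\tilde X_t^\theta,\bar X_t^\theta)$. For each Brownian path, $X^\theta-\sigma W$ solves an ODE whose right-hand side is $C^1$ in the state and in $\theta$. Hence $X_t^\theta$ is $C^1$ in $\theta$, and its Jacobian $M_t$ solves
\[
\dot M_t=\nabla g(\theta)-\nabla h(\theta)X_t^\theta-h(\theta)M_t,\qquad M_0=0 .
\]
This is the initial value problem for $\tilde X^\theta$. So $M_t=\tilde X_t^\theta$, and $\nabla_\theta[f(X_t^\theta)]=G(Z_t^{\theta,0})$. Integrate along a segment and take expectations, which (i) justifies. For every $v\in\R^\ell$,
\[
\e f(X_t^{\theta+v})-\e f(X_t^\theta)=\int_0^1\big\langle\e G(Z_t^{\theta+av,0}),v\big\rangle\,da .
\]
The convergence in (ii) is uniform in the parameter, so letting $t\to\infty$ gives
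\[
m(\theta+v)-m(\theta)=\int_0^1\big\langle\widehat G(\theta+av),v\big\rangle\,da .
\]
Since $\widehat G$ is continuous, $m$ is $C^1$ and $\nabla m=\widehat G$. \qed

\end{document}
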